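# Grokking on the Momentum Clock: Adiabatic Charges in Place of Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear model trained by heavy ball, weight decay is the only force along the set of interpolators. We show that a nonlinear model has a second one, produced by momentum, which needs no gradient noise and no unstable step size. We consider full-batch training with the squared loss, started within $O(\varepsilon)$ of rest at an interpolator, with a fixed step size and momentum $\beta=1-a\varepsilon$. Under a non-resonance condition, the iterates converge as $\varepsilon\to0$ to a damped motion along the interpolation manifold in an explicit sharpness potential, whose strength decays like $\beta^k$. For a generic kernel spectrum, and under compactness and strict-saddle hypotheses, this motion ends near a local minimizer of the potential as $a\to0$. In a homogeneous network of degree $Q$ with large initialization, a bounded non-resonant motion shrinks the tangent kernel at least as fast as scaling the weights by $\beta^{k/(Q+1)}$, up to a constant factor and an $O(a)$ error. Finally, we prove delayed generalization without weight decay in a diagonal network whose target is one of $d$ Gaussian features, from $\widetilde O(\log d)$ samples. The network starts at a generic well-conditioned interpolator, uses a small step size, and receives one small random kick in its momentum buffer. In the limit $\varepsilon\to0$ and then $a\to0$, with high probability, its training loss stays $O(\varepsilon^2)$ while its population risk falls to zero on the time scale $1/(1-\beta)$.

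## 1 Introduction

A network can sit at negligible training loss for a long time before its test error falls. Power et al. (2022) called this *grokking*. To explain it one must identify a force that moves the parameters among solutions that fit the data equally well.

For the squared loss, three such forces are well understood. Weight decay produces a slow norm-minimizing flow (Liu et al., 2023; Lyu et al., 2024; Boursier et al., 2025). Label noise produces a drift that lowers the trace of the Hessian (Blanc et al., 2020; Li et al., 2022). Steps at the edge of stability lower its top eigenvalue (Arora et al., 2022; Damian et al., 2023).

Kim (2026) determined the role of momentum exactly for linear models. The modes that change training predictions oscillate and die out, with envelope $\beta^{k/2}$ when they are underdamped. Rotation charges decay like $\beta^k$. Generalization waits for a much slower clock, $(1-\beta)/(\eta\lambda)$, set by the step size $\eta$ and the weight decay $\lambda$. At $\lambda=0$ the delay is infinite, and that paper names grokking without weight decay as the first phenomenon outside its scope.

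We show that in a nonlinear model the dying oscillations can themselves cause grokking. The $j$th oscillation advances by a phase $\varphi_j(\theta)$ per step, which depends on the position along the interpolation manifold. Its action is an approximate Noether charge and decays like $I_j\beta^k$. While it lasts, it pushes the parameters toward smaller $\varphi_j$. The resulting potential is

$$
\beta^k\,W(\theta),\qquad W(\theta)=\sum_j 2I_j\arcsin\frac{\sqrt{\eta h_j(\theta)}}{2},
$$

where $h_j$ are the eigenvalues of the tangent kernel. In a linear model $W$ is constant. In a nonlinear model, an arbitrarily small oscillation can move the parameters by a distance of order one if $\beta$ is close enough to one. Forces of this type are classical in constrained mechanics (Rubin and Ungar, 1957; Takens, 1980; Bornemann, 1998). Our main task is to find where such a force takes a network before friction removes it.

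The contributions are:

- **An effective law** for discrete heavy ball at a fixed step size, valid along orbits that keep a simple spectrum and cross resonances transversally. Without weight decay it holds uniformly over all iterations (Theorem 1). For a generic spectrum, almost every confined orbit qualifies (Proposition 2).
- **A selection theorem.** As the friction tends to zero, confined effective orbits spend most of their cooling phase near critical points of $W$. Under a strict-saddle hypothesis they end near local minimizers (Theorem 4).
- **A universal clock for homogeneous networks** with large initialization. Along bounded non-resonant orbits, the rate $(1-\beta)/(Q+1)$ takes the place of $\eta\lambda/(1-\beta)$ (Theorem 5).
- **Grokking without weight decay** in a diagonal network with a one-feature target, with upper and lower bounds of order $1/(1-\beta)$ on the delay (Theorem 6). Here we prove the spectral and landscape properties that the argument needs.

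**Scope.** All results concern full-batch heavy ball, the squared loss, and a start close to interpolation. They are asymptotic: first $\varepsilon\to0$ with $1-\beta=a\varepsilon$, and then $a\to0$. We give no rate for the first limit and report no experiments.

## 2 Setup: Heavy Ball near the Interpolation Manifold

### 2.1 Model, Loss, and Optimizer

Let $F:\mathbb R^P\to\mathbb R^N$ be the real-analytic map from parameters to training predictions, with Jacobian $J$. Let $Y\in\mathbb R^N$ be the labels and $n=P-N\ge2$. The training loss is $\mathcal L_N=|F-Y|^2/(2N)$, and the optimizer is

$$
v_{k+1}=\beta v_k-\eta\big(\nabla\mathcal L_N(\theta_k)+\lambda\theta_k\big),\qquad \theta_{k+1}=\theta_k+v_{k+1}. \tag{1}
$$

Let $h_1\ge\dots\ge h_N\ge0$ be the eigenvalues of $JJ^\top/N$. Define

$$
M=\{F=Y\},\qquad M_0=\{y\in M:\ 4/\eta>h_1>\dots>h_N>0\}.
$$

The set $M_0$ is a manifold of dimension $n$. We write $\Pi$ for the projection onto its tangent space and $\operatorname{grad}=\Pi\nabla$. On $M_0$ the Hessian of $\mathcal L_N$ is $J^\top J/N$. Its unit eigenvectors $e_1,\dots,e_N$ for $h_1,\dots,h_N$ span the normal space. Volume on $TM_0$ means Liouville volume.

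### 2.2 Phases, Actions, and the Effective Equation

Where $\eta h_1<4$, put

$$
\varphi_j=2\arcsin\big(\sqrt{\eta h_j}/2\big),\qquad\text{so that}\quad 2-\eta h_j=2\cos\varphi_j,\quad h_j\frac{d\varphi_j}{dh_j}=\tan\frac{\varphi_j}2 .
$$

Fix $\eta>0$, $a>0$, $\mu\ge0$, a point $y_0\in M_0$, a normal vector $x$ at $y_0$, and $\xi\in\mathbb R^P$. We study

$$
\theta_0=y_0+\varepsilon x,\qquad v_0=\varepsilon\xi,\qquad 1-\beta=a\varepsilon,\qquad \eta\lambda=\mu\varepsilon^2 . \tag{2}
$$

The initial *actions* and the *potential* are

$$
I_j=\left.\frac{\big|\langle x,e_j\rangle-e^{-i\varphi_j}\langle x-\xi,e_j\rangle\big|^2}{2\sin\varphi_j}\right|_{y_0},\qquad W(\theta)=\sum_jI_j\varphi_j(\theta). \tag{3}
$$

Singular values are Lipschitz functions of a matrix, so $W$ is locally Lipschitz on $\{\eta h_1<4\}$. It is smooth near $M_0$. With $\tau=\varepsilon k$ and $\nabla_\tau$ the covariant derivative, the *effective equation* on $M_0$ is

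$$
\nabla_\tau y'+a\,y'=-\mu\,\Pi y-e^{-a\tau}\operatorname{grad}W(y),\qquad y(0)=y_0,\quad y'(0)=\Pi\xi . \tag{4}
$$

### 2.3 Resonances and Regular Orbits

Let $\mathcal R$ be the set of $y\in M_0$ at which $m\cdot\varphi(y)\in2\pi\mathbb Z$ for some $m\in\mathbb Z^N$ with $1\le|m|_1\le3$.

A solution of (4) is *regular on $[0,T]$* if it stays in $M_0$ and crosses $\mathcal R$ only transversally, at points near which $\mathcal R$ is a smooth hypersurface. For $\mu=0$, it is *regular* if this holds for every $T$ and $y(\tau)$ converges to a point of $M_0$.

**Assumption G (Generic spectrum).** The set $\mathcal D=\{y\in M:\eta h_1<4\}\setminus M_0$ has dimension at most $n-2$, and $\mathcal R$ has empty interior in $M_0$.

Symmetric matrices with a repeated eigenvalue form a set of codimension two (von Neumann and Wigner, 1929), which motivates the assumption. We verify it for the network of Section 6.

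We use two standard facts of tame geometry (Yomdin and Comte, 2004). A relatively compact subanalytic set of dimension $m$ can be covered by $O(r^{-m})$ balls of radius $r$. Its $m$-dimensional volume inside any such ball is $O(r^m)$. Consequently, for compact subanalytic $Z$,

$$
\dim Z\le n-i\quad\Longrightarrow\quad \operatorname{vol}\{y\in M_0:\operatorname{dist}(y,Z)<r\}=O(r^i). \tag{5}
$$

## 3 The Adiabatic Law

**Theorem 1 (Effective dynamics of heavy ball).** Run (1) under the scaling (2), and let $y$ solve (4).

1. If $y$ is regular on $[0,T]$, then as $\varepsilon\to0$,
$$\max_{k\le T/\varepsilon}|\theta_k-y(\varepsilon k)|\to0,\qquad \max_{k\le T/\varepsilon}\mathcal L_N(\theta_k)=O(\varepsilon^2).$$
2. If $\mu=0$ and $y$ is regular, both conclusions hold uniformly over all $k\ge0$.

The same is true if $Y,y_0,x,\xi$ depend on $\varepsilon$ and converge, with (4) formed from their limits.

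*Proof.* See Appendix A.1. ∎

From now on $\lambda=\mu=0$. Put $S=2/a$ and introduce two more time variables,

$$
\sigma=\frac{a\tau}{2}=\frac{(1-\beta)k}{2},\qquad s=S(1-e^{-\sigma})\in[0,S).
$$

A dot denotes $d/ds$. Since $y'=e^{-\sigma}\dot y$, equation (4) becomes

$$
\nabla_s\dot y+\gamma\,\dot y=-\operatorname{grad}W(y),\qquad \gamma=\frac1{S-s}=\frac{e^\sigma}{S}=\dot\sigma . \tag{6}
$$

The force now has constant strength, and the friction grows. Two exact identities follow. The energy $\mathcal E=\frac12|\dot y|^2+W(y)$ satisfies

$$
\frac{d\mathcal E}{d\sigma}=-|\dot y|^2, \tag{7}
$$

and the flow of $(y,\dot y)$ multiplies volume by $e^{-n\sigma}$.

The orbit has length at most $S\sqrt{2\mathcal E(0)}$, so it barely moves when $a$ is large. We are interested in small $a$.

Call initial data *confined* if the component of $y_0$ in $\{y\in M:\eta h_1<4,\ W\le\mathcal E(0)\}$ is compact. By (7), the orbit stays in that component.

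**Proposition 2 (Almost every orbit is regular).** Under Assumption G, for each $a>0$ and each vector of actions $I$, almost every confined initial state in $TM_0$ has a regular orbit.

*Proof.* See Appendix A.2. ∎

## 4 Cooling and the Selection of Flat Interpolators

Equation (6) runs for a finite time only, so an orbit could freeze at a saddle. The usual stable-manifold argument does not exclude this. We instead use the exact rate of volume contraction, which limits how closely a density can concentrate on a saddle.

**Lemma 3 (Cooling).** Fix $I$. Let the initial state have a density on $TM_0$ that does not depend on $S$. Suppose that the initial energy is bounded, and that for each $S$ almost every orbit stays in $M_0\cap\mathcal K$, for a fixed compact $\mathcal K\subset M\cap\{\eta h_1<4\}$. Let $\mathcal T$ be a forward-invariant set of states with the following property.

> **(L)** There are $\kappa,c,C>0$ such that the following holds whenever $\ell\ge C$ and $[s-\ell,s+\ell]\subset[0,S-C]$. The orbits that stay outside $\mathcal T$ with speed at most $\kappa$ throughout this window occupy, at time $s$, a set of volume at most $Ce^{-c\ell}$.

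Then
$$\lim_{T\to\infty}\limsup_{S\to\infty}\mathbb P\big(\text{the state at }\sigma=T\text{ is outside }\mathcal T\big)=0 .$$

*Proof.* After discarding an arbitrarily small probability, we may assume that the density is at most $D_0$. Let $T$ be an integer and let $A$ be the event in the statement. On $A$ the orbit is outside $\mathcal T$ for all $\sigma\le T$.

For $1\le i<T$, consider the block $\{s:i\le\sigma\le i+1\}$. It has length $(1-e^{-1})Se^{-i}$. On it $\gamma\ge e^i/S$, and the density of the state is at most $D_0e^{n(i+1)}$. Choose $\ell_i=C_1i\ge C$, with $C_1$ so large that
$$D_0e^{n(i+1)}\,Ce^{-c\ell_i}\le e^{-i}\quad\text{for all }i\ge1 .$$
For large $S$, the block contains at least $Se^{-i}/(4\ell_i)$ disjoint windows of length $2\ell_i$, and (L) applies to each.

In each window the speed therefore exceeds $\kappa$ somewhere, with probability at least $\mathbb P(A)-e^{-i}$. The speed is Lipschitz in $s$, because the energy, $\gamma$ and $\operatorname{grad}W$ are bounded. Hence on that event $\int|\dot y|^2ds\ge c_1$ over the window.

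By (7), the expected energy lost in block $i$ is at least $c_1(\mathbb P(A)-e^{-i})/(4C_1i)$. The total loss is bounded because $W\ge0$. Summing over $i$ gives $\mathbb P(A)\le C_2/\log T$. ∎

Now fix $I$ and a level $E$. Let $\mathcal K$ be a compact component of $\{y\in M:\eta h_1<4,\ W\le E\}$ on which $J$ has full rank. Let $\operatorname{Crit}$ be the set of Clarke critical points of $W|_M$ in $\mathcal K$. These are the points at which $0$ lies in the convex hull of the limits of nearby gradients.

A compact set $\Gamma\subset\operatorname{Crit}$ is a *minimal set* if $W$ is constant on $\Gamma$ and strictly larger at all other nearby points of $M$. It is a *saddle set* if $\Gamma\subset M_0$ and the Riemannian Hessian of $W$ has the same positive number of negative eigenvalues at every point of $\Gamma$. Both definitions allow symmetry orbits.

**Theorem 4 (Selection).** Let Assumption G hold, and consider orbits that start in $\mathcal K$ with energy at most $E$. Fix $r>0$.

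1. For every regular orbit, the set of $\sigma\in[0,\log S]$ with $\operatorname{dist}(y,\operatorname{Crit})\ge r$ has measure at most $C_r$, independently of $S$.
2. Suppose that $\operatorname{Crit}$ is a finite disjoint union of minimal sets and saddle sets, and that the initial state has a density. Let $\Gamma_{\min}$ be the union of the minimal sets. Then
$$\lim_{T\to\infty}\liminf_{a\to0}\mathbb P\big(\operatorname{dist}(y,\Gamma_{\min})<r\text{ for all }\sigma\ge T\big)=1 .$$

*Proof.* See Appendix A.3. ∎

By Theorem 1 and Proposition 2, part 2 passes to the iterates $\theta_k$ with $k\ge2T/(1-\beta)$, once we let $\varepsilon\to0$. The potential increases with each excited Hessian eigenvalue, so its minimizers are flat interpolators in this sense.

## 5 The Momentum Clock in Homogeneous Networks

Suppose that $F(c\theta)=c^QF(\theta)$ for $c>0$, with $Q\ge2$. In ambient coordinates, (6) reads

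$$
\ddot y+\gamma\dot y=-\nabla W-J^\top\nu \tag{8}
$$

for a multiplier $\nu(s)\in\mathbb R^N$. Put
$$\Omega_j=I_j\tan(\varphi_j/2),\qquad D=\langle y,\dot y\rangle .$$
The quantity $D$ is the charge of dilations. Euler's identity gives $Jy=QY$ and $\langle y,\nabla h_j\rangle=2(Q-1)h_j$. Taking the inner product of (8) with $y$ yields the balance law

$$
\dot D+\gamma D=|\dot y|^2-2(Q-1)\sum_j\Omega_j-Q\langle\nu,Y\rangle . \tag{9}
$$

Consider the large initialization of lazy training (Chizat et al., 2019): $\theta_0=\alpha y_0$ with $F(y_0)=0$ and $\alpha\to\infty$. Take the step size $\eta\alpha^{2-2Q}$, the initial velocity $\alpha^{1-Q}\xi$, and $\beta=1-a\alpha^{-Q}$.

Then $\theta_k/\alpha$ follows (1) with step size $\eta$ and labels $\varepsilon Y$, where $\varepsilon=\alpha^{-Q}$. This is the scaling (2) with convergent labels. The limiting manifold is the cone $\{F=0\}$, and $x=-J(y_0)^+Y$. The initial residual thus supplies the oscillation.

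**Theorem 5 (Universal cooling rate).** In this setting, suppose that the effective orbit on the cone is regular. Then $\sup_k|\theta_k/\alpha-y(\varepsilon k)|\to0$. Suppose also that $|y|\le R$ and $\varphi_1\le\bar\varphi<\pi$ up to time $\sigma$. Put
$$q_-=Q-1,\qquad q_+=\frac{Q-1}{\cos(\bar\varphi/2)},\qquad r_\pm=\frac{2q_\pm}{q_\pm+2},\qquad \operatorname{err}(\sigma)=aRe^{\sigma}\sqrt{\mathcal E(0)} .$$
Then

$$
\mathcal E(0)e^{-r_+\sigma}-3\operatorname{err}(\sigma)\ \le\ \mathcal E(\sigma)\ \le\ \mathcal E(0)e^{-r_-\sigma}+3\operatorname{err}(\sigma), \tag{10}
$$

and $I_1\sqrt{\eta h_1}\le\mathcal E(\sigma)$.

*Proof.* The convergence is Theorem 1. Since $\dot\gamma=\gamma^2$, we have $d(\gamma D)/d\sigma=\dot D+\gamma D$. The last term of (9) vanishes on the cone. Moreover,
$$q_-W\le2(Q-1)\sum_j\Omega_j\le q_+W .$$
Define $\mathcal F_\pm=\mathcal E+2\gamma D/(q_\pm+2)$. Substituting $W=\mathcal E-\frac12|\dot y|^2$ and using (7) and (9), we obtain
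$$\frac{d\mathcal F_-}{d\sigma}\le-r_-\mathcal E,\qquad \frac{d\mathcal F_+}{d\sigma}\ge-r_+\mathcal E .$$
Also $|\mathcal F_\pm-\mathcal E|\le\gamma R\sqrt{2\mathcal E(0)}\le\operatorname{err}(\sigma)$, and $\operatorname{err}$ is increasing. Grönwall's inequality gives (10). The last claim follows from $\sqrt{\eta h_1}\le\varphi_1$. ∎

If $J$ vanishes only at the origin and $\mathcal E(0)<\pi I_1$, the bounds $R$ and $\bar\varphi$ hold for all time, uniformly in $a$.

Since $e^{-2\sigma}\sim\beta^k$, the upper bound decays like $\beta^{k(Q-1)/(Q+1)}$. The two exponents in (10) agree as $\bar\varphi\to0$. Because $\sqrt{h_1}$ is homogeneous of degree $Q-1$, this is the decay that scaling all weights by $\beta^{k/(Q+1)}$ would produce. In this sense the weight-decay rate of Kim (2026) has a counterpart at $\lambda=0$:

$$
\boxed{\ \frac{\eta\lambda}{1-\beta}\quad\longleftrightarrow\quad\frac{1-\beta}{Q+1}\ }
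$$

## 6 Grokking without Weight Decay

### 6.1 Statement

Take the diagonal network with parameters $\theta=(\theta^+,\theta^-)\in\mathbb R^{2d}$ and predictor

$$
f(\mathsf x;\theta)=\langle w,\mathsf x\rangle,\qquad w_i=(\theta_i^+)^2-(\theta_i^-)^2 .
$$

Inputs are standard Gaussian and the target is their first coordinate. Thus $\mathcal L_{\rm pop}=\frac12|w-w^\star|^2$, where $w^\star=(1,0,\dots,0)$.

**Theorem 6 (Grokking on the momentum clock).** For each $\delta_0\in(0,1)$ and $\chi\ge1$ there is $C_0$ with the following property. Let $N\ge2$ satisfy
$$C_0(\log N)^4\log d\le N\le\sqrt d .$$
With probability at least $1-\delta_0$ over the training inputs, the following holds.

Let $\theta_0$ have any density on $M_0$ such that, almost surely,
$$h_1(\theta_0)\le\chi\, h_N(\theta_0),\qquad \eta h_1(\theta_0)\le\frac1{C_0d^2}.$$
Run (1) with $\lambda=0$, $\beta=1-a\varepsilon$ and $v_0=\varepsilon\xi$, where $\xi$ is an independent standard Gaussian vector. There is an event $\mathcal G$, determined by $(\theta_0,\xi)$ and of probability at least $1-\delta_0$, such that:

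1. **The data stay fitted.** For each $a>0$, almost surely on $\mathcal G$, $\sup_k\mathcal L_N(\theta_k)=O(\varepsilon^2)$ as $\varepsilon\to0$.
2. **The network generalizes.** For every $\delta>0$,
$$\lim_{T\to\infty}\limsup_{a\to0}\limsup_{\varepsilon\to0}\ \mathbb P\Big(\mathcal G,\ \sup_{k\ge T/(1-\beta)}\mathcal L_{\rm pop}(\theta_k)>\delta\Big)=0 .$$
3. **It does so on no faster clock.** For every $T\ge0$,
$$\lim_{\delta\to0}\ \sup_{a>0,\ t\le T}\ \limsup_{\varepsilon\to0}\ \mathbb P\Big(\mathcal G,\ \mathcal L_{\rm pop}(\theta_{\lfloor t/(1-\beta)\rfloor})\le\delta\Big)=0 .$$

The hypotheses include memorizing solutions of arbitrarily large norm. For example, the minimum-$\ell_2$ interpolator $w$ has expected risk $\frac12(1-N/d)$, almost that of the zero predictor. Realize it with $(\theta_i^+)^2+(\theta_i^-)^2$ equal to the same large constant for all $i$. The tangent kernel is then proportional to the Gram matrix of the inputs, which is well conditioned with high probability. Any density concentrated near this point is allowed, for small enough $\eta$.

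### 6.2 Kernel Geometry

Let $c_1,\dots,c_d\in\mathbb R^N$ be the columns of the data matrix, divided by $\sqrt N$. Put

$$
m_i=(\theta_i^+)^2+(\theta_i^-)^2,\qquad G=\sum_im_ic_ic_i^\top .
$$

Then $JJ^\top/N=4G$ and $M=\{\sum_iw_ic_i=c_1\}$. Write $\omega_1^2\ge\dots\ge\omega_N^2$ for the eigenvalues of $G$, so that $\sin(\varphi_j/2)=\sqrt\eta\,\omega_j$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta_0$,

$$
\varrho:=\max_{i,l}|\langle c_i,c_l\rangle-\delta_{il}|\le C(\delta_0)\sqrt{(\log d)/N}. \tag{11}
$$

Almost surely, any $N$ columns are independent. Since $d\ge N^2$, the matrices $c_ic_i^\top$ also span all symmetric matrices almost surely. We fix data with these three properties.

**Lemma 7.** Assumption G holds. Each set $M\cap\{\theta_i^\pm=0\}$ has dimension at most $n-1$.

*Proof.* Squaring every coordinate is a finite-to-one map from $M$ into an affine space $\mathcal A$ of dimension $n=2d-N$. On $\mathcal A$ the vector $m$ is unconstrained. Hence no coordinate is constant on $\mathcal A$, which proves the second claim.

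For the same reason, $G$ is a surjective affine map from $\mathcal A$ to the symmetric matrices. Repeated eigenvalues therefore occur in dimension at most $n-2$. If $G$ is singular, fewer than $N$ of the $m_i$ are nonzero. Such points form a set of dimension at most $2N-2\le n-2$.

Finally, $G$ is an open map at the points of $M_0$ with no zero coordinate, and these points are dense in $M_0$. So no resonance holds on an open set. ∎

On $M_0$, let $n_j$ be unit eigenvectors of $G$ and define

$$
b_j=\frac{\langle n_j,c_1\rangle}{\omega_j},\qquad g=\sum_j\Omega_j(1-b_j^2).
$$

First-order perturbation of eigenvalues gives $\partial W/\partial m_1=\sum_j\Omega_jb_j^2$. Let $\theta^\star$ be the parameter with $\theta_1^+=1$ and all other coordinates zero. Let $\mathcal K=\{\theta\in M:\varphi_1\le1\}$. This set is compact because $\operatorname{tr}G\ge(1-\varrho)|\theta|^2$.

**Lemma 8 (A global gap).** Suppose that $\varphi_1(\theta^\star)<1$ and that, for some $\bar I>0$ and $\Lambda\ge1$,

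$$
0<I_j\le\bar I,\qquad \sum_{i\le l}\min(I_{2i-1},I_{2i})\ge\frac{l\,\bar I}\Lambda\quad(1\le l\le N/2),\qquad 32\Lambda\sqrt\varrho\le1 . \tag{12}
$$

Then $\pm\theta^\star$ are strict local minimizers of $W|_M$. For every $r>0$, the function $g$ has a positive lower bound on $\{\theta\in M_0\cap\mathcal K:\operatorname{dist}(\theta,\{\pm\theta^\star\})\ge r\}$.

*Proof.* Put $t=\sum_{i\ge2}|w_i|$ and $\Theta=\sum_{j\ge2}\omega_j$.

*Step 1: a wrong interpolator has a spread-out kernel.* The vector $\Delta=w-w^\star$ satisfies $\sum_i\Delta_ic_i=0$. Taking inner products with $c_i$ gives $|\Delta_i|\le\varrho|\Delta|_1$. Hence $|\Delta|_1\le2t$ and $|\Delta_i|\le2\varrho t$.

The matrix $G_0=\sum_{i\ge2}|w_i|c_ic_i^\top$ satisfies $G_0\preceq G$ and $\operatorname{tr}G_0\ge(1-\varrho)t$. Its nonzero eigenvalues are those of $(\langle c_i,c_l\rangle|w_l|)_{i,l\ge2}$, whose absolute row sums are at most $3\varrho t$. For $t>0$ we obtain

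$$
\Theta\ge\frac{(1-4\varrho)t}{\sqrt{3\varrho t}}\ge\frac12\sqrt{t/\varrho}. \tag{13}
$$

The final bound is trivial for $t=0$.

*Step 2: the gap.* On $\mathcal K$ we have $\sqrt\eta\,I_j\omega_j\le\Omega_j\le2\sqrt\eta\,\bar I\omega_j$. Removing the largest $\Omega_j$ leaves at least one index in every pair $\{2i-1,2i\}$. Summation by parts and (12) give

$$
\sum_j\Omega_j-\max_j\Omega_j\ \ge\ \frac{\sqrt\eta\,\bar I}{\Lambda}\sum_{i\le N/2}\omega_{2i}\ \ge\ \frac{\sqrt\eta\,\bar I}{2\Lambda}\,\Theta . \tag{14}
$$

Let $B=\sum_jb_j^2=c_1^\top G^{-1}c_1$. This is the minimum of $\sum_i\tilde w_i^2/m_i$ over all $\tilde w$ with $\sum_i\tilde w_ic_i=c_1$. The choices $\tilde w=w^\star$ and $\tilde w=w$ give
$$B\le1/m_1,\qquad B\le|w|_1\le1+2t .$$

If $B\le1$, then $\sum_j\Omega_jb_j^2\le B\max_j\Omega_j$.

If $B>1$, then $m_1<1$. Cauchy–Schwarz gives $\sum_j\omega_jb_j^2\le|c_1|\sqrt B\le\sqrt{2B}$. Also $(1-1/B)\sqrt B\le\sqrt{B-1}\le\sqrt{2t}$. Using (13),
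$$
\sum_j\Omega_jb_j^2\le\max_j\Omega_j+\Big(1-\frac1B\Big)\sum_j\Omega_jb_j^2\le\max_j\Omega_j+8\sqrt{\varrho\eta}\,\bar I\,\Theta .
$$

In both cases, (12) and (14) yield

$$
g\ \ge\ \frac{\sqrt\eta\,\bar I}{4\Lambda}\,\Theta+\Big(1-\frac1{m_1}\Big)_+\Omega_1 . \tag{15}
$$

The right side is continuous on $\mathcal K$. Suppose that it vanishes. Then $G$ has rank at most one. Since $c_1$ lies in its range and no two columns are parallel, only $m_1$ is nonzero. Thus $w=w^\star$ and $m_1=1+2(\theta_1^-)^2\le1$, which forces $\theta=\pm\theta^\star$. Compactness gives the lower bound on $g$.

*Step 3: local minimality.* We have $\omega_1^2\ge m_1|c_1|^2$ and $m_1\ge1-2\varrho t$. Together with (13), this gives $W\ge W(\theta^\star)-Ct+c\sqrt t$ near $\pm\theta^\star$. So $W>W(\theta^\star)$ when $t>0$ is small.

If $t=0$, then $m_1\ge1$ and $W\ge W(\theta^\star)$. Equality requires $\Theta=0$ and $m_1=1$, that is, $\theta=\pm\theta^\star$. ∎

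### 6.3 Proof of Theorem 6

*The event $\mathcal G$.* Given $\theta_0$, the variables $\xi_j=\langle\xi,e_j\rangle$ are independent standard Gaussians, and $I_j=\xi_j^2/(2\sin\varphi_j(\theta_0))$. Let $\mathcal G$ be the event
$$
0<\xi_j^2\le C\log N\ \ (j\le N),\qquad \sum_{i\le l}\min(\xi_{2i-1}^2,\xi_{2i}^2)\ge\frac lC\ \ (l\le N/2),\qquad |\xi|^2\le Cd .
$$
It has probability at least $1-\delta_0$ for some $C=C(\delta_0)$. For the middle condition, note that the running averages of positive i.i.d. variables have an almost surely positive infimum, by the strong law of large numbers.

The numbers $\sin\varphi_j(\theta_0)$ agree within a factor $2\sqrt\chi$. So on $\mathcal G$ the first two conditions of (12) hold with $\Lambda=C(\delta_0,\chi)\log N$. The third follows from (11) when $C_0$ is large.

For large $C_0$ we also have
$$\mathcal E(0)\le|\xi|^2\le Cd<\frac{\xi_1^2}{2\sqrt{\eta h_1(\theta_0)}}\le I_1 .$$
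Hence the orbit is confined to $\mathcal K$. Every interpolator has $|w|_1\ge1/2$ and therefore $h_1\ge1/N$. So $\eta\le N/(C_0d^2)$, which gives $\varphi_1(\theta^\star)<1$.

The triple $(\theta_0,\Pi\xi,I)$ has a joint density. We condition on $I$ and restrict to $\mathcal G$, and integrate over $I$ at the end by dominated convergence. By Lemma 7 and Proposition 2, the orbit is almost surely regular for each $a$. Theorem 1 then gives part 1 and reduces parts 2 and 3 to the effective orbit.

*Part 2.* Choose $r$ so small that, on the closed $r$-neighborhood of $\{\pm\theta^\star\}$ in $M$, we have $\mathcal L_{\rm pop}\le\delta/2$ and $W$ is minimized only at $\pm\theta^\star$. Let $W_r>W(\theta^\star)$ be the minimum of $W$ at distance exactly $r$. By (7), the set
$$\mathcal T=\{\operatorname{dist}(y,\{\pm\theta^\star\})<r,\ \mathcal E<W_r\}$$
is forward invariant. We verify property (L).

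For small $\kappa$, states outside $\mathcal T$ with speed at most $\kappa$ lie at a positive distance from $\pm\theta^\star$. By Lemma 8, $g\ge g_0>0$ at those states.

Let $p=y_1^+$ be the target coordinate. The corresponding column of $J$ is $2pY$, so (8) gives
$$\ddot p+\gamma\dot p=-2p\Big(\sum_j\Omega_jb_j^2+\langle\nu,Y\rangle\Big).$$
The multiplier may be large near singular kernels. The balance law (9) with $Q=2$ eliminates it exactly:
$$\ddot p+\gamma\dot p=p\,\big(2g+\dot D+\gamma D-|\dot y|^2\big).$$
With $\zeta=\dot p-Dp$, this gives

$$
\frac{d}{ds}(p\zeta)=\zeta^2+\big(2g-|\dot y|^2-D^2\big)p^2-\gamma p\zeta . \tag{16}
$$

Consider a window as in (L), with $\kappa$ small and $C$ large. On it, the right side of (16) is at least $c(p^2+\zeta^2)\ge2c|p\zeta|$. A positive value of $p\zeta$ therefore grows exponentially forward in time. A negative value grows exponentially in modulus backward in time.

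Since $p\zeta$ is bounded, we get $|p\zeta|\le C'e^{-2c\ell}$ on $[s-1,s+1]$. Integrating (16) gives $\int_{s-1}^{s+1}p^2\le C'e^{-2c\ell}$. Since $p$ is Lipschitz, $|p(s)|\le C'e^{-2c\ell/3}$.

Let $Z=\mathcal K\cap\{\theta_1^+=0\}$. If $Z$ is empty, no such orbit exists for large $\ell$. Otherwise the Łojasiewicz inequality (Bierstone and Milman, 1988) bounds $\operatorname{dist}(y,Z)$ on $\mathcal K$ by a constant times a positive power of $|y_1^+|$. Thus $y(s)$ is exponentially close to $Z$. By Lemma 7 and (5), these states have volume exponentially small in $\ell$. This is (L), and Lemma 3 proves part 2.

*Part 3.* After discarding an arbitrarily small probability, the initial density is at most $D_0$. For $\sigma\le T/2$ the density is then at most $D_0e^{nT/2}$, for every $a$, and the speed is bounded.

As $\delta\to0$, the sets $\mathcal K\cap\{\mathcal L_{\rm pop}\le\delta\}$ decrease to $\mathcal K\cap\{w=w^\star\}$, which has dimension at most $d<n$. Their volumes therefore tend to zero, and so do their probabilities, uniformly in $a$ and $t\le T$. ∎

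## 7 Related Work and Limitations

**Delayed generalization.** Quantitative accounts based on weight decay include Lyu et al. (2024), Boursier et al. (2025), Xu et al. (2026), Kim (2026, 2027), and Pracher et al. (2026). Muscarnera et al. (2026) use critically damped momentum to speed up norm minimization after interpolation. This corresponds to the term $-\mu\Pi y$ in (4). Kumar et al. (2024) describe grokking without regularization as a passage from lazy to rich training, driven by the remaining training error. In Theorem 6 the training error is arbitrarily small throughout, and it is zero at the start.

**Implicit bias of momentum.** The closest work in learning theory is Papazov et al. (2024). They characterize the limit of the momentum flow in diagonal networks through a trajectory-dependent balancedness, and show that a small inertia parameter favors sparser solutions. Our regime has large inertia, and the limit is identified as the target itself. Phunyaphibarn et al. (2023) study sharpness reduction through catapults at large step sizes. Ghosh et al. (2023) find a regularizer of first order in the step size. Cowsik et al. (2022) use momentum near one to accelerate the drift caused by label noise. Tanaka and Kunin (2021) observed that kinetic energy can break symmetries of the loss. To our knowledge, none of these works shows that stable noiseless heavy ball carries an exact memorizing solution to the target.

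**Constrained mechanics.** The extra potential created by transverse oscillations is due to Rubin and Ungar (1957) and Takens (1980). Bornemann (1998) treats several frequencies and transversal resonances of order at most three, and our continuation through resonances follows his approach. Hairer and Lubich (2016) derive a modified action and energy for the Störmer–Verlet method with one state-dependent frequency. Theorem 1 is a discrete, damped, multi-frequency version of these results, extended to infinite time.

Using phase volume to discard exceptional orbits is classical in averaging (Anosov, 1960). The virial computation behind Theorem 5 parallels that of Turner (1983) for damped oscillations in a homogeneous potential. Lemma 3 plays the role that saddle avoidance (Lee et al., 2016) plays on an infinite horizon.

**Limitations.** The two limits are iterated, so we do not say how close to one $\beta$ must be for a given kick. The potential depends on the initial actions, and its minimizers need not generalize in other models. Theorem 6 covers a one-feature target and a small step size. Its proof uses the fact that the label vector is itself a feature column, and does not extend as written to larger supports. Assumption G can fail for data with exact symmetries, and we have not verified it for modular addition.

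## 8 Conclusion

In a linear model, the oscillations of heavy ball across the interpolation manifold leave no trace on the final predictor. In a nonlinear model their frequencies depend on position, so their actions exert a force along the manifold. In the weak-friction limit, and under the hypotheses stated above, this force selects flat interpolators and shrinks the kernel of a homogeneous network at a rate fixed by its degree. In a diagonal network it produces delayed generalization with no weight decay. The main open problems are a quantitative single-limit version, a start far from interpolation, and recovery of targets with several features.

## References

- Anosov, D. V. (1960). Averaging in systems of ordinary differential equations with rapidly oscillating solutions. *Izv. Akad. Nauk SSSR Ser. Mat.* 24.
- Arora, S., Li, Z., Panigrahi, A. (2022). Understanding gradient descent on the edge of stability in deep learning. *ICML*.
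- Bierstone, E., Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Blanc, G., Gupta, N., Valiant, G., Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- Bornemann, F. (1998). *Homogenization in Time of Singularly Perturbed Mechanical Systems*. Springer.
- Boursier, E., Pesme, S., Dragomir, R.-A. (2025). A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. *NeurIPS*.
- Chizat, L., Oyallon, E., Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
- Cowsik, A., Can, T., Glorioso, P. (2022). Flatter, faster: scaling momentum for optimal speedup of SGD. Preprint.
- Damian, A., Nichani, E., Lee, J. D. (2023). Self-stabilization: the implicit bias of gradient descent at the edge of stability. *ICLR*.
- Ghosh, A., Lyu, H., Zhang, X., Wang, R. (2023). Implicit regularization in heavy-ball momentum accelerated stochastic gradient descent. *ICLR*.
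- Hairer, E., Lubich, C. (2016). Long-term analysis of the Störmer–Verlet method for Hamiltonian systems with a solution-dependent high frequency. *Numer. Math.* 134.
- Kim, T. (2026). Grokking on the weight-decay clock: a rate hierarchy from softly broken symmetries. arXiv:2607.23967.
- Kim, T. (2027). Grokking on interpolation fibers: kernel tracking and weight-decay clocks in deep nonlinear networks. arXiv:2612.44264.
- Kumar, T., Bordelon, B., Gershman, S., Pehlevan, C. (2024). Grokking as the transition from lazy to rich training dynamics. *ICLR*.
- Lee, J. D., Simchowitz, M., Jordan, M. I., Recht, B. (2016). Gradient descent only converges to minimizers. *COLT*.
- Li, Z., Wang, T., Arora, S. (2022). What happens after SGD reaches zero loss? A mathematical framework. *ICLR*.
- Liu, Z., Michaud, E., Tegmark, M. (2023). Omnigrok: grokking beyond algorithmic data. *ICLR*.
- Lyu, K., Jin, J., Li, Z., Du, S., Lee, J. D., Hu, W. (2024). Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*.
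- Muscarnera, L., Ruhrberg Estévez, S., Xiao, Y., van der Schaar, M. (2026). Fast generalization after interpolation via critically damped momentum optimization. arXiv:2606.01521.
- Papazov, H., Pesme, S., Flammarion, N. (2024). Leveraging continuous time to understand momentum when training diagonal linear networks. *AISTATS*.
- Phunyaphibarn, P., Lee, J., Wang, B., Zhang, H., Yun, C. (2023). Gradient descent with Polyak's momentum finds flatter minima via large catapults. Preprint.
- Power, A., Burda, Y., Edwards, H., Babuschkin, I., Misra, V. (2022). Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177.
- Pracher, L., de Jong, P., Lieshaus, O., Jeffares, A., Rulands, S. (2026). A spectral theory of grokking: weight decay induces feature learning. arXiv:2609.26679.
- Rubin, H., Ungar, P. (1957). Motion under a strong constraining force. *Comm. Pure Appl. Math.* 10.
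- Takens, F. (1980). Motion under the influence of a strong constraining force. In *Global Theory of Dynamical Systems*. Springer.
- Tanaka, H., Kunin, D. (2021). Noether's learning dynamics: role of symmetry breaking in neural networks. *NeurIPS*.
- Turner, M. S. (1983). Coherent scalar-field oscillations in an expanding universe. *Phys. Rev. D* 28.
- von Neumann, J., Wigner, E. (1929). Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. *Phys. Z.* 30.
- Xu, M., Vardi, G., Safran, I. (2026). To grok grokking: provable grokking in ridge regression. arXiv:2601.19791.
- Yomdin, Y., Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Springer.

## Appendix A Deferred Proofs

### A.1 Proof of Theorem 1

**Step 1: local coordinates.** Near a point of the orbit, the nearest-point projection $\pi$ onto $M_0$ and the vectors $e_j$ are smooth. Define
$$
\bar\theta_k=\pi(\theta_k),\qquad u_k=\frac{\bar\theta_k-\bar\theta_{k-1}}\varepsilon,\qquad x_k=\frac{\theta_k-\bar\theta_k}\varepsilon=\sum_jq_{j,k}\,e_j(\bar\theta_k),
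$$
where $\theta_{-1}=\theta_0-v_0$. Coefficients below are evaluated at $\bar\theta_k$. Put $z_{j,k}=q_{j,k}-e^{-i\varphi_j}q_{j,k-1}$, so that

$$
q_{j,k}=\frac{\operatorname{Im}(e^{i\varphi_j}z_{j,k})}{\sin\varphi_j},\qquad q_{j,k-1}=\frac{\operatorname{Im}z_{j,k}}{\sin\varphi_j}. \tag{17}
$$

The estimates that follow are uniform while $\bar\theta_k$ stays in a compact part of the chart and $u_k,z_k$ stay bounded. In that range $v_k$ and $v_{k+1}$ are $O(\varepsilon)$, and $u_k$ is tangent up to $O(\varepsilon)$. If the labels depend on $\varepsilon$, all coefficients converge locally with their derivatives, and the argument is unchanged.

**Step 2: expansion.** For a smooth function $\psi$, write $\psi_k=\psi(\theta_k)$. Taylor's formula and (1) give

$$
\begin{aligned}
\psi_{k+1}-2\psi_k+\psi_{k-1}={}&-a\varepsilon(\psi_k-\psi_{k-1})-D\psi(\theta_k)\big[\eta\nabla\mathcal L_N(\theta_k)+\mu\varepsilon^2\theta_k\big]\\
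&+\tfrac12D^2\psi[v_k,v_k]+\tfrac12D^2\psi[v_{k+1},v_{k+1}]+O(\varepsilon^3).
\end{aligned}
$$

Here
$$\nabla\mathcal L_N(\theta_k)=\varepsilon\sum_jh_jq_{j,k}e_j+\tfrac12\varepsilon^2\nabla^3\mathcal L_N[x_k,x_k]+O(\varepsilon^3),$$
and $v_k/\varepsilon=u_k+\sum_j(q_{j,k}-q_{j,k-1})e_j+O(\varepsilon)$. Put $d_k=\sum_j(q_{j,k+1}-q_{j,k-1})e_j$.

First take $\psi=\pi$. This map is constant on normal fibers. So $D\pi(\theta_k)$ annihilates the normal space at $\bar\theta_k$, and $D^2\pi$ vanishes on pairs of normal vectors. Hence

$$
\frac{u_{k+1}-u_k}{\varepsilon}=-au_k-\mu\Pi\bar\theta_k-\frac\eta2\Pi\nabla^3\mathcal L_N[x_k,x_k]+D^2\pi[u_k,u_k+d_k]+O(\varepsilon). \tag{18}
$$

Next take $\psi^j(\theta)=\langle\theta-\pi(\theta),e_j(\pi(\theta))\rangle$. This function is linear on normal fibers and has gradient $e_j$ on $M_0$. We obtain
$$q_{j,k+1}-2\cos\varphi_j\,q_{j,k}+q_{j,k-1}=\varepsilon R_j+O(\varepsilon^2),$$
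where
$$
R_j=-a(q_{j,k}-q_{j,k-1})-\mu\langle\bar\theta_k,e_j\rangle-\frac\eta2\nabla^3\mathcal L_N[x_k,x_k,e_j]+D^2\psi^j[u_k,u_k+d_k].
$$
For tangent $u$ we have $D^2\psi^j[u,e_j]=\langle\partial_ue_j,e_j\rangle=0$. So the friction is the only term of $R_j$ that is of degree one and involves mode $j$.

With $\varphi_j'=\langle\operatorname{grad}\varphi_j,u_k\rangle$, it follows that

$$
z_{j,k+1}=e^{i\varphi_j}z_{j,k}+\varepsilon\big(R_j+i\varphi_j'e^{-i\varphi_j}q_{j,k}\big)+O(\varepsilon^2). \tag{19}
$$

**Step 3: averaging.** Call $(\bar\theta_k,u_k,|z_{1,k}|^2,\dots,|z_{N,k}|^2)$ the slow variables. By (17)–(19), their increment is $\varepsilon$ times a polynomial of degree at most three in $(z,\bar z)$, plus $O(\varepsilon^2)$. The coefficients are smooth in $(\bar\theta,u)$.

Suppose that the slow variables converge to their predicted values at a time $\tau_0$. The predicted values are $y$, $y'$ and $2I_je^{-a\tau}\sin\varphi_j(y)$, and they are attained at $\tau_0=0$. Since the increments are $O(\varepsilon)$, the bounds of Step 1 persist on $[\tau_0,\tau_0+\delta]$. Here $\delta>0$ is uniform along the compact piece of orbit under study. By Arzelà–Ascoli, subsequences converge uniformly to Lipschitz limits $(\hat y,\hat u,\hat A_j)$ with $\hat y'=\hat u$. In particular, $\hat y$ is $C^1$.

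Consider a monomial term $t_k=c(\bar\theta_k,u_k)z_k^{\,p}\bar z_k^{\,p'}$ of the increment, with multi-indices $p,p'$, and put $m=p-p'$. It satisfies $t_{k+1}=e^{im\cdot\varphi}t_k+O(\varepsilon)$. Suppose that $m\ne0$ and that $\hat y$ avoids $\mathcal R$ on a closed time interval. Then $\tilde t_k=t_k/(e^{im\cdot\varphi(\bar\theta_k)}-1)$ is bounded there, and
$$t_k=\tilde t_{k+1}-\tilde t_k+O(\varepsilon).$$
Hence $\varepsilon\sum_kt_k=O(\varepsilon)$ on that interval. Only the monomials $1$ and $|z_j|^2$ survive in the limit.

By (17), the surviving parts of $\overline{e^{i\varphi_j}z_j}\,q_{j,k}$ and $\overline{e^{i\varphi_j}z_j}\,q_{j,k-1}$ are
$$\frac{|z_j|^2}{2i\sin\varphi_j}\qquad\text{and}\qquad\frac{e^{-i\varphi_j}|z_j|^2}{2i\sin\varphi_j}.$$
Equation (19) therefore gives $\hat A_j'=(-a+\varphi_j'\cot\varphi_j)\hat A_j$. So the action $\mathcal I_j=\hat A_j/(2\sin\varphi_j)$ obeys

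$$
\mathcal I_j'=-a\,\mathcal I_j . \tag{20}
$$

The surviving part of $q_{j,k}q_{l,k}$ is $\delta_{jl}\,\mathcal I_j/\sin\varphi_j$. First-order perturbation of eigenvalues gives
$$\eta\,\Pi\nabla^3\mathcal L_N[e_j,e_j]=\operatorname{grad}(\eta h_j)=2\sin\varphi_j\operatorname{grad}\varphi_j .$$
Also, $D^2\pi[u,u]$ is the second fundamental form of $M_0$. Thus (18) becomes

$$
\nabla_\tau\hat u+a\hat u=-\mu\Pi\hat y-\sum_j\mathcal I_j\operatorname{grad}\varphi_j . \tag{21}
$$

**Step 4: crossing resonances.** Let $\tau_*$ be the last time in $[\tau_0,\tau_0+\delta]$ up to which the limit agrees with the predicted values. Suppose that $\tau_*<\tau_0+\delta$.

At $\tau_*$, the $C^1$ curve $\hat y$ has the position and velocity of $y$. By regularity, it is either outside the closed set $\mathcal R$ or transversal to it. In both cases it avoids $\mathcal R$ on some interval $(\tau_*,\tau_*+\delta')$. Equations (20) and (21) hold on that interval. Continuity and uniqueness for smooth differential equations then extend the agreement past $\tau_*$, a contradiction.

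Finitely many intervals of length $\delta$ cover $[0,T]$. Since $x_k$ is bounded, $\mathcal L_N(\theta_k)=O(\varepsilon^2)$. This proves part 1.

**Step 5: infinite time.** Let $\mu=0$, and work near $y(\infty)\in M_0$. Put $A_j=1+\beta-\eta h_j$ and
$$V_k=|u_k|^2+\sum_j\big(q_{j,k}^2-A_jq_{j,k}q_{j,k-1}+\beta q_{j,k-1}^2\big).$$
For small $\varepsilon$ this form is uniformly positive definite, because $0<\eta h_j<4$. When $V_k\le1$, the expansions of Step 2, truncated at first order, give
$$u_{k+1}=\beta u_k+O(\varepsilon V_k),\qquad q_{j,k+1}=A_jq_{j,k}-\beta q_{j,k-1}+O(\varepsilon V_k).$$
The linear recurrence multiplies each term of the sum in $V_k$ by exactly $\beta$. Also, $A_j$ changes by $O(\varepsilon\sqrt{V_k})$ in one step. Hence
$$V_{k+1}\le\beta V_k+C\varepsilon V_k^{3/2}.$$

By (7), $y'(T)\to0$ as $T\to\infty$, and the actions tend to zero as well. By Steps 3 and 4, $V_{\lfloor T/\varepsilon\rfloor}$ is therefore as small as we wish, for $T$ large and then $\varepsilon$ small. From that step on, induction gives $V_{k+1}\le(1-a\varepsilon/2)V_k$. The remaining displacement is at most $\sum_k\varepsilon\sqrt{V_k}\le4\sqrt{V_{\lfloor T/\varepsilon\rfloor}}/a$, which keeps the iterates in the chart. Letting $\varepsilon\to0$ and then $T\to\infty$ proves part 2. ∎

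### A.2 Proof of Proposition 2

By a countable exhaustion, we may restrict to orbits that stay in a fixed compact semianalytic set $\mathcal K\subset M\cap\{\eta h_1<4\}$ and satisfy $|y'|\le V$. In the variables $(y,y')$, the flow of (4) multiplies volume by $e^{-na\tau}$. There are three ways to fail regularity.

*Leaving $M_0$ in finite time.* An orbit that reaches $\mathcal D$ at a time in $[r/V,T]$ spends time at least $r/V$ within distance $r$ of $\mathcal D\cap\mathcal K$. By (5) and Fubini's theorem, the initial states of such orbits have volume at most $(V/r)\,Te^{naT}O(r^2)$. Letting $r\to0$ shows that they form a null set.

*Converging to $\mathcal D$.* Since $\operatorname{grad}W$ is bounded, (4) shows that $|y'(\tau)|$ and $|y(\tau)-y(\infty)|$ are at most $r_\tau=C(1+\tau)e^{-a\tau}$. If $y(\infty)\in\mathcal D$, the state at time $\tau$ lies in a set of volume $O(r_\tau^{\,n+2})$. The corresponding initial states have volume $O(e^{na\tau}r_\tau^{\,n+2})$, which tends to zero.

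*Meeting $\mathcal R$ non-transversally.* The set $\mathcal R$ is analytic with empty interior. It is therefore a smooth hypersurface outside a set of dimension at most $n-2$. The states above that exceptional set, together with the states tangent to the hypersurface, form a countable union of manifolds of dimension at most $2n-2$. Flowing them backward adds at most one dimension, so the result is a null set. ∎

### A.3 Proof of Theorem 4

**Slow orbits are nearly critical.** For each $r>0$ there is $\kappa>0$ such that

$$
|\dot y|\le\kappa\ \text{ on }\ [s-1,s+1]\subset[0,S-1]\quad\Longrightarrow\quad \operatorname{dist}(y(s),\operatorname{Crit})<r. \tag{22}
$$

Otherwise, a sequence of such segments with $\kappa\to0$ would shrink to a point $\bar y\in\mathcal K\setminus\operatorname{Crit}$. Integrating (6) in ambient coordinates shows that the mean of $\operatorname{grad}W$ over each segment is $O(\kappa)$. Then $\bar y$ would be Clarke critical, a contradiction.

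**Part 1.** Let $s\in[1,S-2]$ satisfy $\operatorname{dist}(y(s),\operatorname{Crit})\ge r$. By (22) and the Lipschitz bound on the speed, $\int_{s-1}^{s+1}|\dot y|^2\ge c_r$. On this window, $\gamma$ is within a factor two of $\gamma(s)$. Integrating against $d\sigma=\gamma\,ds$ and using (7) bounds the $\sigma$-measure of these times by $CE/c_r$. The remaining times with $\sigma\le\log S$ have bounded $\sigma$-measure.

**Part 2.** We may take $r$ small. For each minimal set $\Gamma$, take the states within distance $r$ of $\Gamma$ whose energy is below the minimum of $W$ at distance exactly $r$. Let $\mathcal T$ be the union of these forward-invariant sets. By Proposition 2 and Lemma 3, it suffices to verify (L).

By (22), a slow orbit outside $\mathcal T$ stays within distance $r'$ of a single saddle set $\Gamma$ on $[s-\ell+1,s+\ell-1]$. We can make $r'$ as small as we wish by decreasing $\kappa$. Its state $X=(y,\dot y)$ then satisfies $|\dot X|=O(\kappa+r')$.

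Extend the frictionless vector field from $TM_0$ to a neighborhood in $\mathbb R^{2P}$ by composing it with the nearest-point projection. Let $A(X)$ be its derivative. On $\Gamma\times\{0\}$, the eigenvalues of $A$ are $0$ and $\pm\sqrt{-\varsigma}$, where $\varsigma$ ranges over the Hessian eigenvalues of $W$. The index is constant and $\Gamma$ is compact. So for some $c>0$, the matrix $A-c$ is uniformly hyperbolic near $\Gamma\times\{0\}$ and has a nonzero unstable space.

Let $P_+$ and $P_-$ be its unstable and stable spectral projections. The quadratic form
$$
\mathcal Q_X(\Delta)=\int_0^\infty\Big(|e^{-t(A-c)}P_+\Delta|^2-|e^{t(A-c)}P_-\Delta|^2\Big)dt
$$
depends smoothly on $X$. For fixed $X$, its derivative along $\dot\Delta=A\Delta$ is $2c\mathcal Q+|P_+\Delta|^2+|P_-\Delta|^2$.

Let $\Delta$ be the difference of two slow orbits near $\Gamma$. While $|\Delta|\le r_1$, we have $\dot\Delta=A\Delta+O((r_1+\gamma)|\Delta|)$. Choose $r_1$ small, and then choose $\kappa$, $r'$ and the bound on $\gamma$ much smaller. We obtain
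$$\frac d{ds}\mathcal Q_X(\Delta)\ge2c\,\mathcal Q_X(\Delta).$$

Suppose that $\mathcal Q_X(\Delta)>0$ and $|\Delta|<r_1$ at time $s$. Positivity of $\mathcal Q$ persists. It implies $|P_+\Delta|\ge c'|\Delta|$, and hence $|\dot\Delta|\ge c''|\Delta|$. But $|\dot\Delta|=O(\kappa+r')$, so $|\Delta|$ cannot reach $r_1$ before time $s+\ell-1$. Exponential growth up to that time forces $\mathcal Q_X(\Delta(s))\le Ce^{-2c\ell}$.

Cover $\Gamma\times\{0\}$ by finitely many small charts of $TM_0$. In each, take the first coordinate direction at the center to be an unstable eigenvector. Two states on one coordinate line in that direction satisfy $\mathcal Q_X(\Delta)\ge c'|\Delta|^2$. The slow states therefore meet each such line in a set of diameter $O(e^{-c\ell})$. Fubini's theorem gives (L). ∎
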